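# What Regret Certifies about Imperfect-Recall Abstractions in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regret minimization runs in an imperfect-recall abstraction, both the regrets and the average strategy are stored in the abstraction. Guarantees for such algorithms usually bound the regret in the original game. We ask what such a bound proves about the abstraction and about the stored average. First, we show that the algorithm CFR+IRA of Čermák, Lisý and Bošanský need not converge, contrary to their claim. On our game it never refines its abstraction and all but finitely many of its iterates are exact Nash equilibria, yet its stored average stays exploitable forever. Second, CFR+ can have bounded regret at every information set of the original game while running in an abstraction that contains no approximate equilibrium. Third, regret measured over intervals does certify the abstraction. If it is $o(\sqrt T)$ after $T$ iterations, then the abstraction, whatever its structure, contains an exact equilibrium, and the exponent $1/2$ is optimal. Finally, we give an additional test that restores the convergence of CFR+IRA.

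## 1. Introduction

Extensive-form games (EFGs) describe sequential interactions with hidden information. Large zero-sum EFGs are commonly solved by counterfactual regret minimization [2] or its variant CFR+ [3]. These algorithms keep two tables indexed by information sets, one of regrets and one holding the average strategy. An information abstraction shrinks both tables by merging information sets. The largest savings come from *imperfect-recall* abstractions, in which a player may forget even his own moves [4].

Čermák, Lisý and Bošanský [1] proposed two algorithms that refine such an abstraction while solving the game. The faster one, CFR+IRA, runs CFR+ in the abstraction and splits an abstract set when the regrets of its members reveal a problem. The authors bound its regret in the original game and conclude that it converges to an equilibrium of that game.

The usual step from regret to equilibrium, however, concerns the average taken in the original game. Under imperfect recall the table holds a different strategy. It is known that the two can differ for some sequences of strategies, and the other algorithm of [1], FPIRA, compares them explicitly. This leaves open whether the difference matters for a regret minimizer that does well in the original game. **We ask what small regret in the original game proves about the abstraction and about the average stored in it.**

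### 1.1. Our Contribution

**The stored average.** No regret bound makes the stored average safe. We construct a game on which CFR+IRA, started from its default abstraction, never stops, although its current strategies are eventually exact equilibria (Theorem 1). This is consistent with the regret bound of [1], but refutes the convergence guarantee drawn from it. It also reverses the familiar situation in which the average converges and the iterates do not.

**The abstraction.** Bounded regret does not even imply that the abstraction contains a good strategy (Theorem 2). Regret $o(\sqrt T)$ on all intervals of the first $T$ iterations implies that it contains an exact equilibrium (Theorem 3). No bound $O(T^\alpha)$ with $\alpha>1/2$ does so (Theorem 2). If the equilibrium is unique, ordinary regret $o(\sqrt T)$ is enough, and the stored average converges too.

**A repair.** Monitoring the averages as well as the regrets restores almost sure convergence, with the same order of memory (Theorem 4).

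### 1.2. Outline of the Proposed Constructions

Counterfactual regret ignores a player's own probability of reaching an information set. A branch that he never enters can therefore steer the sets merged with it without affecting any payoff. We use such branches to make CFR+ simulate an oscillator. Its steps are square-summable, so the regrets stay bounded, but they are not summable, so it never comes to rest. The stored average then errs in proportion to the variance of the oscillation.

The positive results use the fact that regret matching$^+$ moves slowly. Over many intervals of length $o(\sqrt T)$ the iterates are almost constant, so each of them is close to the true average of its interval.

### 1.3. Related Work on Abstractions and Averaging

Apart from [1], the closest results are those of Lanctot et al. [5] and of Kroer and Sandholm [6]. They give guarantees in the original game when the merged sets have matching, or nearly matching, continuations. Our Theorem 3 assumes nothing about the merged sets and uses a property of the run instead.

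That imperfect recall separates mixed from behavioral strategies goes back to Kuhn [7]. Some algorithms avoid storing an average, either by returning a current strategy [8] or by keeping past iterates [9]. Alternating updates cause a different gap between regret and equilibrium. Burch et al. [10] closed it for CFR+ under perfect recall, and Nguyen et al. [11] showed that the uniform average of alternating *predictive* regret matching$^+$ can fail to converge. In our examples the true average does approach the set of equilibria.

We borrow three ideas. Energy arguments for alternating dynamics appear in [12]. The monotonicity of the norm in regret matching$^+$ is used in [13]. Bounds on squared path length were used to find good iterates in [14].

## 2. Extensive-Form Games

Throughout, $G$ is a finite two-player zero-sum EFG with perfect recall, information sets $\mathcal I$, actions $\mathcal A(I)$ and utilities $u_1=-u_2$. For a behavioral profile $b$, let $\pi^b(I)$ be the product of the probabilities of the owner's own actions leading to $I$. The *realization plan* of $b$ is the vector $z(I,a)=\pi^b(I)\,b(I,a)$. Realization plans form a polytope. Let
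$$\operatorname{gap}(b)=\max_{b_1'}u_1(b_1',b_2)-\min_{b_2'}u_1(b_1,b_2'),$$
where the deviations range over all strategies of $G$. This is the sum of the exploitabilities of the two strategies. As a function of $z$ it is convex, piecewise linear and Lipschitz, and it vanishes exactly at Nash equilibria.

### 2.1. Information Abstraction

An *abstraction* partitions each player's information sets into *abstract sets* $J$. The *members* $I\in J$ have equally many actions, which are matched by position. A strategy is *in the abstraction* if it uses one distribution $b(J,\cdot)$ at all members of each $J$.

The default abstraction $G^1$ of [1] merges two sets of a player whenever they have the same number of actions and follow the same number of his own moves.

### 2.2. Average Strategies in Imperfect Recall Games

Let $b^1,b^2,\dots$ be profiles in the abstraction, with realization plans $z^t$. A *true average* is a weighted mean of the $z^t$.

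**Definition 1.** The *stored average* with delay $d$ is the profile $\bar b^T$ given by
$$\bar b^T(J,a)\ \propto\ \sum_{t=d+1}^{T}t\sum_{I\in J}z^t(I,a).$$
It is uniform at $J$ if all these sums are zero.

Informally, this is the usual CFR+ average, where the probability of reaching an abstract set is the sum over its members.

**Example 1.** A player chooses $\xi_1,\xi_2\in\{\pm1\}$ and then, only if $\xi_1=1$, chooses $\xi_3\in\{\pm1\}$. Each of the three moves is one abstract set. Suppose that in each iteration the three moves have a common mean $u$, which varies between iterations. Let
$$B=\mathbf 1[\xi_1=1]\,(\xi_3-\xi_2).$$
Then $\mathbb E B=0$ under every iterate, and hence under every true average.

Write $\langle\cdot\rangle$ for the weighted mean over iterations. The stored average gives $\xi_1$ and $\xi_2$ the mean $\langle u\rangle$. It gives $\xi_3$ the mean $\langle u(1+u)\rangle/\langle1+u\rangle$. Under the stored average, therefore,
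$$\mathbb E B=\tfrac12\big(\langle u^2\rangle-\langle u\rangle^2\big).\tag{1}$$

## 3. Iterative Algorithms for Solving EFGs

### 3.1. External Regret

The external regret of player $i$ on an interval $K$ of iterations is
$$R_i(K)=\max_{b_i'}\sum_{t\in K}\big(u_i(b_i',b^t_{-i})-u_i(b^t)\big),$$
with $b_i'$ ranging over the strategies of $G$. Put $R=R_1+R_2$. Since the game is zero-sum,
$$R(K)=|K|\cdot\operatorname{gap}\Big(\frac1{|K|}\sum_{t\in K}z^t\Big).\tag{2}$$
The *ordinary regret* is $R^T=R([1,T])$. The *interval regret* [15] is $\hat R^T=\max_{K\subseteq[1,T]}R(K)$.

### 3.2. CFR+

Let $r^t(I,a)$ be the counterfactual value of action $a$ at $I$ under $b^t$, minus the counterfactual value of $I$. For any sequence of profiles, the external regret of a player is at most
$$\sum_{I}\max\Big(0,\ \max_a\sum_t r^t(I,a)\Big),\tag{3}$$
where $I$ ranges over his information sets in $G$ [2].

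CFR+ in an abstraction keeps a vector $Q(J)$, initially zero, for every abstract set. It plays $b^t(J,\cdot)\propto Q(J)$, and plays uniformly if $Q(J)=0$. Player 1 updates in odd iterations and player 2 in even ones. The update at each set of the acting player is
$$Q(J,a)\leftarrow\Big(Q(J,a)+\sum_{I\in J}r^t(I,a)\Big)^+ .$$
The counterfactual regret of a set is accumulated over its owner's iterations.

### 3.3. CFR+ for Imperfect Recall Abstractions

CFR+IRA [1, Section 4.3] runs CFR+ until $\operatorname{gap}(\bar b^T)\le\varepsilon$. It applies two tests to abstract sets with more than one member.

* **Regret bound test.** Epoch $j$ consists of the iterations $2^j\le t<2^{j+1}$. At its start, up to $k_b$ members are sampled for monitoring. If $k_b\ge1$, each member is sampled with probability at least $1/|\mathcal I|$. A monitored $I$ is detached at time $t>2^j$ if its counterfactual regret in the epoch, divided by $t-2^j$, exceeds a threshold $L_I(t)$.
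* **Heuristic test.** In each iteration, up to $k_h$ members belonging to the acting player are sampled. Two of them are separated if they disagree on which actions have $r^t(I,a)$ within $1/(5\sqrt t)$ of the maximum.

A split resets the data of the sets involved. We take a set that is not split to keep its data. The pseudocode of the heuristic does not single out this case, but the convention plays no role when $k_h=0$.

Let $\Delta_I$ be the range of the payoffs below $I$. The analysis in [1] allows any thresholds with
$$L_I(t)\le\Delta_I\sqrt{|\mathcal A(I)|/(t-2^j)},\tag{4}$$
and the experiments there use $L_I(t)=\Delta_I\sqrt{|\mathcal A(I)|}/(100\sqrt t)$. Both the experimental threshold and the largest allowed one are at least $\Delta_I/(100\sqrt t)$.

## 4. Games with Bounded Regret and Exploitable Averages

We first analyze a small system of regret minimizers. We then embed it in two games and prove the negative results.

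### 4.1. Coins

A *coin* is a regret matching$^+$ learner with actions $\pm1$ and initial vector $Q=(1,1)$. In step $n=0,1,\dots$ the actions have values $\pm\sigma_n$, and we call $\sigma_n$ the *signal*. Put $D=(Q_+-Q_-)/2$ and $S=(Q_++Q_-)/2$. The mean of the coin is $x=D/S$. As long as no coordinate is truncated,
$$D_{n+1}=D_n+\sigma_n,\qquad S_{n+1}=S_n-\sigma_nx_n,\qquad (D_0,S_0)=(0,1).$$
With $\rho_n^2=D_n^2+S_n^2$, direct calculation gives
$$\rho_{n+1}^2=\rho_n^2+\sigma_n^2(1+x_n^2),\qquad x_{n+1}=x_n+\kappa_n\sigma_n,\tag{5}$$
where
$$\kappa_n=\frac{1+x_n^2}{S_{n+1}}=\frac{(1+x_n^2)\sqrt{1+x_{n+1}^2}}{\rho_{n+1}}.\tag{6}$$

Call step $n$ *regular* if $|x_j|\le1/10$ for all $j\le n$ and $\sum_{j\le n}\sigma_j^2\le1/100$. By induction, in a regular step $S_{n+1}$, $\rho_{n+1}$ and $\kappa_n$ lie in $[0.9,1.1]$, and no truncation occurs.

### 4.2. The Oscillator

Fix integers $p/2<q<p$, and put $\alpha=q/p$ and $m=p+1$. Take four coins with means $g_n,h_n,u_n,w_n$. For parameters $\lambda,\beta,\theta$, let
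$$X_n=\tfrac1{40}-g_n,\qquad Y_n=\theta-h_n,\qquad W_n=\beta-w_n .$$
The signals are
$$\sigma^g_n=\lambda Y_n^{m},\qquad \sigma^u_n=\lambda Y_n^qW_n,\qquad \sigma^h_n=\lambda X_{n+1}^{m},\qquad \sigma^w_n=\lambda X_{n+1}^qu_{n+1}.\tag{7}$$
Informally, $u$ and $w$ rotate around $(0,\beta)$, while $g$ and $h$ supply a decreasing step size.

**Lemma 1.** There are $\beta,c,C>0$, depending only on $p$ and $q$, such that for every sufficiently small $\lambda>0$ some $\theta\in[0,1/10]$ has the following properties.

1. All steps of all four coins are regular, and all signals satisfy $|\sigma_n|\le C\sqrt{\lambda/(n+1)}$.
2. For a constant $C_\lambda$, all $N\ge1$ and all intervals $K\subseteq[0,N]$,
$$\Big|\sum_{n\in K}u_n\Big|\le C_\lambda N^\alpha,\qquad \sum_{n\in K}u_n^2\ge c|K|-C_\lambda N^\alpha .$$

*Proof.* We choose $\theta$ so that $X_n$ and $Y_n$ decrease to zero together, and show that their ratio varies little. It follows that the oscillator keeps its energy, which gives the two sums. Implicit constants depend only on $p$ and $q$.

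**Step 1: the choice of $\theta$.** Follow the sequence $X_0,Y_0,X_1,Y_1,\dots$ up to its first negative term, if there is one. Before that term, $g$ and $h$ lie in $[0,1/10]$ and their signals lie in $[0,\lambda]$. The past signals of either coin sum to $D_n\le0.11$, so $\sum_{j\le n}\sigma_j^2\le\lambda(0.11+\lambda)$. By induction the steps are regular, and
$$X_{n+1}=X_n-\lambda\kappa^g_nY_n^m,\qquad Y_{n+1}=Y_n-\lambda\kappa^h_nX_{n+1}^m .\tag{8}$$
If all terms up to $X_{n+1}$ are nonnegative, the mean value theorem gives
$$Y_n^{m+1}-(Y_{n+1}^+)^{m+1}\le(m+1)\lambda\kappa_n^hY_n^mX_{n+1}^m\le2\big(X_n^{m+1}-X_{n+1}^{m+1}\big).\tag{9}$$

Let $\Theta_X$ be the set of $\theta\in[0,1/10]$ for which a first negative term exists and is an $X$. Define $\Theta_Y$ likewise. These sets are disjoint.

They are also relatively open. If $X_{n+1}$ is the first negative term, then (8) forces $Y_n>0$, so $Y_0,\dots,Y_n$ are all positive. These strict inequalities and $X_{n+1}<0$ persist for nearby $\theta$. The argument for $\Theta_Y$ is the same.

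We have $0\in\Theta_Y$. For $\theta\in\Theta_Y$, summing (9) gives $\theta\le2X_0=1/20$, so $1/10\notin\Theta_Y$. Since the interval is connected, some $\theta$ belongs to neither set. Fix this $\theta$.

Both sequences are now nonnegative and nonincreasing. By (8), $\sum Y_n^m$ and $\sum X_n^m$ are finite, so both sequences tend to zero. Summing (9) from $n$ on gives $Y_n\le2X_n$. The same argument, shifted by one term, gives $X_{n+1}\le2Y_n$.

For small $\lambda$, (8) then gives $X_{n+1}\ge X_n/2$. Hence $X_n\asymp Y_n>0$ and $X_n-X_{n+1}\asymp\lambda X_n^{p+1}$. It follows that $X_{n+1}^{-p}-X_n^{-p}\asymp\lambda$, and so
$$X_n\asymp Y_n\asymp(1+\lambda n)^{-1/p}.\tag{10}$$

**Step 2: the ratio $X_n/Y_n$.** The signals of $g$ and $h$ from step $n$ on sum to $O(X_n)$. By (5) and (6), both coins therefore satisfy $\kappa_n=\kappa_\infty+O(X_n)$. Also, $X_{n+1}/X_n$ and $Y_{n+1}/Y_n$ are $1+O(\lambda X_n^p)$. The mean value theorem gives
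$$\frac{X_n^{m+1}-X_{n+1}^{m+1}}{Y_n^{m+1}-Y_{n+1}^{m+1}}=\frac{\kappa^g_\infty}{\kappa^h_\infty}+O(X_n).$$
Summing numerators and denominators from $n$ on gives the same estimate for $X_n^{m+1}/Y_n^{m+1}$. Consequently
$$\log\frac{X_{n+1}}{Y_{n+1}}-\log\frac{X_n}{Y_n}=\lambda\,\frac{\kappa^h_nX_n^{m+1}-\kappa^g_nY_n^{m+1}}{X_nY_n}+O(\lambda^2X_n^{2p})=O(\lambda X_n^m).$$
The right-hand side is $O(X_n-X_{n+1})$. Thus $\log(X_n/Y_n)$ has total variation $O(1)$.

**Step 3: the energy.** Put $a_n=\lambda Y_n^q$ and $a_n'=\lambda X_{n+1}^q$. Both are nonincreasing, and by (10) both have order $\lambda(1+\lambda n)^{-\alpha}$. Since $\alpha>1/2$ and $p>q$,
$$\sum_na_n^2=O(\lambda),\qquad a_n'=a_n(X_n/Y_n)^q\,(1+O(a_n)).$$
Define
$$U(u)=\int_0^u\frac{s\,ds}{(1+s^2)^{3/2}},\qquad V(w)=\int_\beta^w\frac{(s-\beta)\,ds}{(1+s^2)^{3/2}},$$
$$\nu_n=\Big(\frac{X_n}{Y_n}\Big)^q\frac{\rho^u_n}{\rho^w_n},\qquad E_n=\nu_nU(u_n)+V(w_n).$$

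Let $\beta\le1/40$. While the steps of $u$ and $w$ are regular, $E_n\asymp u_n^2+W_n^2$. For both coins, (6) gives $\kappa_n=(1+x_n^2)^{3/2}\rho_n^{-1}(1+O(a_n))$. Taylor's formula yields
$$U(u_{n+1})-U(u_n)=\frac{a_nu_nW_n}{\rho_n^u}+O(a_n^2E_n),$$
$$V(w_{n+1})-V(w_n)=-\Big(\frac{X_n}{Y_n}\Big)^q\frac{a_nu_nW_n}{\rho_n^w}+O(a_n^2E_n).$$
The main terms cancel when the first line is multiplied by $\nu_n$. Therefore
$$|\log(E_{n+1}/E_n)|\le O(a_n^2)+|\log(\nu_{n+1}/\nu_n)|.$$
The sum of the right-hand side is $O(1)$, by Step 2 and because $\rho^u$ and $\rho^w$ are monotone and bounded. Since $E_0\asymp\beta^2$,
$$u_n^2+W_n^2\asymp\beta^2.\tag{11}$$

Fix $\beta$ so small that (11) forces $|u_n|,|w_n|\le1/20$. A step moves each mean by $O(\lambda)$, and the squared signals sum to $O(\lambda)$. By induction, all steps are regular for small $\lambda$. Every signal is $O(\lambda(1+\lambda n)^{-1/2})$, and $1+\lambda n\ge\lambda(n+1)$. This proves part 1.

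**Step 4: the sums.** For a bounded sequence $F_n$ and an interval $K\subseteq[0,N]$, summation by parts gives
$$\Big|\sum_{n\in K}\frac{F_{n+1}-F_n}{a_n}\Big|\le\frac{2\sup|F_n|}{a_N}.\tag{12}$$
The same holds with $a'$ in place of $a$. Since $u_{n+1}=(D^w_{n+1}-D^w_n)/a_n'$, the first bound of part 2 follows.

For the second bound, take $F_n=D_n^uW_n$. Then
$$F_{n+1}-F_n=a_nW_n^2-a_n'\kappa_n^wS^u_{n+1}u_{n+1}^2 .$$
Hence $W_n^2\le(F_{n+1}-F_n)/a_n+O(u_{n+1}^2)$. Add $u_n^2$ to both sides, sum over $K$, and apply (11) and (12). ∎

### 4.3. The Games

Fix a delay $d$ and parameters as in Lemma 1. Put $\delta=c/4$ and $\mu=1/(2d+4)$. Note that $\delta\le1/400$, because $|u_n|\le1/10$. We define two games, $G_A$ and $G_B$, which differ only in their last move.

**Moves.** There is no chance player. Player 1 makes all his moves, and then player 2 makes all of hers. Each remembers their own moves and sees none of the opponent's. Each begins by choosing *play* or *rehearse*, and continues with a fixed list of *coin moves*, whose actions are $+1$, $-1$ and $0$.

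* Player 1 has $m$ copies of $g$, followed by three copies of $u$ with values $\xi_1,\xi_2,\xi_3$. If he chose *play* and $\xi_1\ne1$, his last move is replaced by a *filler move* with two actions.
* Player 2 has $m$ copies of $h$, one copy of $w$ and one *slow coin*. She ends with a *betting move*.

We call the copies of $g,h,u,w$ the *driven* coins. In $G^1$, the moves of each coin $e$ form one abstract set. Let $\varphi_e$ be the fraction of its members that follow *rehearse*. This fraction is $3/4$ for $\xi_3$ and $1/2$ otherwise.

For a driven coin $e$, obtain a function $P_e$ of the opponent's moves from the signal of $e$ in (7). Replace means by the values chosen, using a different copy of $g$ or $h$ in each factor and using $\xi_1$ for $u$. Under a strategy in $G^1$ these values are independent. Hence, when the copies have equal means, $\mathbb E P_e$ is the signal in (7).

**Payoffs.** All gains and costs are transfers between the two players.

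* Action $0$ at a coin costs $3$. The second action of the filler move costs $2$.
* *Rehearse* costs $M$ and earns $\sum_e\xi_eP_e/\varphi_e$. The sum is over the player's driven coins, and $\xi_e$ is the value chosen at $e$.
* The slow coin earns $\mu$ times its value.
* In $G_A$, the betting move offers *pass*, which earns $0$, and two bets that earn $B-\delta$ and $-B-\delta$. Here $B=\mathbf 1[\xi_1=1](\xi_3-\xi_2)$.
* In $G_B$, it offers *pass* and three bets that earn $\xi_1-\delta$, $-\xi_1-\delta$ and $3\delta-\xi_1\xi_2$. A bet costs a further $30$ if player 2 chose *rehearse*.

We take $M$ larger than twice the largest possible total of all other transfers in absolute value. Then *play* is better than *rehearse*, whatever follows either choice.

### 4.4. Theoretical Properties

**Lemma 2.** Run CFR+ in the abstraction $G^1$ of $G_A$ or $G_B$.

1. After their first update, both players always choose *play* and avoid action $0$ and the costly filler action. Player 2 passes.
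2. After $n$ updates of their owner, the driven coins have the means $g_n,h_n,u_n,w_n$.
3. In its owner's iterations, the counterfactual values at a member of a driven coin $e$ are, up to a common constant, $(\sigma/\varphi_e,-\sigma/\varphi_e,-3)$ after *rehearse* and $(0,0,-3)$ after *play*. Here $\sigma$ is the current signal in (7). The only exception is $\xi_2$ in iteration 1 of $G_B$.
4. The slow coin gives $-1$ positive probability in iteration $d+1$, and is $+1$ with certainty from some iteration on.

*Proof.* We use induction on the iteration $t$. Neither player observes the other, so the counterfactual value of an action is its owner's expected payoff given that action and the owner's earlier moves.

Consider a driven coin $e$ of the acting player. Its own cost and its own rehearsal term give the values in part 3. Three other transfers could depend on $\xi_e$.

* *The opponent's rehearsal earnings.* Their expectation is zero. For $t=1$ this is because the opponent's coins have mean zero. For $t>1$ the opponent does not rehearse.
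* *The cost of player 1's last move.* Its expectation is $1$ for $t=1$ and $0$ later, for both the coin and the filler move.
* *The bet.* Player 1 faces a bet only when $t=1$. In $G_A$ the terms $\pm B$ then cancel. In $G_B$ the part depending on his moves is $\xi_1\xi_2/4$. It contributes nothing at $\xi_1$, because $\mathbb E\xi_2=0$. Its contributions at $\xi_2$ sum to zero over the members.

The values averaged over the members are thus $(\sigma,-\sigma,-3)$, up to a constant. We may divide $Q(J)$ by the number of members, since this does not change the strategies.

The first update starts from the uniform strategy and gives $Q=(1+\sigma_0,1-\sigma_0,0)$. This is exactly the first step of a coin as defined in Section 4.1. Afterwards action $0$ has negative regret, and the other two coordinates continue to follow that coin. Player 2 updates after player 1, which matches the indices in (7). This gives parts 2 and 3.

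At the first moves and the filler move, one of the two actions is always strictly better, so it is played from the first update on. In $G_A$ both bets have value $-\delta$, because $\mathbb EB=0$. In $G_B$ the value of each bet, averaged over the members, lies in $[-17,-13]$. The uniform strategy has value at least $-12.75$. In both games, therefore, only *pass* ever has positive regret at the abstract betting set. This gives part 1.

The slow coin has the constant signal $\mu$ and a nonnegative mean. Each update lowers $Q_-$ by an amount in $[\mu,2\mu]$ until it is truncated at zero, where it stays. Since $2\mu d<1$, part 4 follows. ∎

We can now show that CFR+IRA need not converge.

**Theorem 1.** For every delay $d$ and every $\gamma>0$ there are a game $G$ and an $\varepsilon>0$ with the following property. Start CFR+IRA from $G^1$, with any $k_b$ and $k_h$ and any thresholds $L_I(t)\ge\gamma\Delta_I/\sqrt t$. Then, for every outcome of the sampling:

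1. the abstraction is never refined;
2. all but finitely many profiles $b^t$ are Nash equilibria of $G$, so $\hat R^T=O(1)$;
3. $\operatorname{gap}(\bar b^T)>\varepsilon$ for every $T$, so the algorithm never stops.

*Proof.* Take $G=G_A$ with $p=3$ and $q=2$. Until the first split, the run is the one described in Lemma 2. We show that neither test fires, and then examine the iterates and the average.

**The heuristic test.** At a member of a driven coin, the values of $+1$ and $-1$ differ by at most $4|\sigma_n|$. Since $t\le2n+2$, this is at most $4C\sqrt{2\lambda/t}$, which is less than $1/(5\sqrt t)$ for small $\lambda$. Action $0$ is at least $3$ below the best action. Every member thus reports the actions $\{+1,-1\}$. In each remaining abstract set, all members have identical regrets.

**The regret bound test.** In their owners' iterations, all merged sets satisfy $r^t(I,a)\le C_1/\sqrt t$, with $C_1$ independent of $M$. For driven coins this follows from Lemma 1. The other merged sets have positive regrets only in a bounded number of initial iterations. For $2^j<t<2^{j+1}$, the tested quantity is therefore at most
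$$\frac{t-2^j+1}{t-2^j}\cdot\frac{C_1}{\sqrt{2^j}}<\frac{3C_1}{\sqrt t}.$$
Both first moves of the opponent occur on paths through $I$, so $\Delta_I\to\infty$ as $M\to\infty$. Choose $M$ so that $\gamma\Delta_I>3C_1$ for all $I$. This proves part 1.

**The iterates.** Consider an iteration after the slow coin has settled. Player 1 cannot gain, since rehearsing and the costly actions lose and his other choices do not affect the payoff. The same holds for player 2, who also loses $\delta$ on either bet and already plays the slow coin optimally. This proves part 2, and shows that the value of the game to player 2 is $\mu$.

**The average.** In iteration $t$, the three copies of $u$ have mean $u_{\lfloor t/2\rfloor}$. A sum $\sum_{t=d+1}^Tt f_t$ is a sum of $T$ unweighted sums over intervals, and the total weight has order $T^2$. Lemma 1 therefore gives
$$\langle u\rangle\to0,\qquad\liminf_{T\to\infty}\,\langle u^2\rangle\ge c.$$
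The weight of iteration 1 tends to zero, so (1) holds up to $o(1)$. Under $\bar b_1^T$ we get $\mathbb EB\ge2\delta-o(1)$.

Let player 2 choose *play*, set all her coins to $+1$ and bet on $B$. She earns at least $\mu+\delta-o(1)$. Hence $\liminf_T\operatorname{gap}(\bar b^T)\ge\delta$.

Finally, every $\bar b^T$ plays the strictly dominated action $-1$ at the slow coin with positive probability. Each gap is therefore positive, and so the infimum over $T$ is positive. Any smaller $\varepsilon>0$ proves part 3. ∎

The parameter $\theta$ comes from a connectedness argument and may be irrational. The other parameters can be chosen rational. By continuity, a rational value close to $\theta$ keeps the algorithm running for any prescribed number of iterations. Even for rational payoffs, then, the stopping time has no bound in terms of the game tree, the payoff range and $\varepsilon$.

In $G_A$ the abstraction contains equilibria and only the average is wrong. In $G_B$ no way of averaging inside the abstraction could help.

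**Theorem 2.** For every $\alpha_0>1/2$ there are a game $G$ and a $\delta>0$ such that every strategy of player 1 in $G^1$ has exploitability at least $\delta$, and yet CFR+ run in $G^1$ satisfies:

1. $R^T=O(1)$, and the counterfactual regret at every information set of $G$ is bounded above;
2. $\hat R^T=O(T^{\alpha_0})$.

*Proof.* Take $G=G_B$ with $1/2<\alpha<\min(\alpha_0,1)$.

Player 2 guarantees $\mu$ by passing. In $G$, player 1 holds her to $\mu$ by choosing $\xi_1$ uniformly from $\pm1$ and setting $\xi_2=\xi_1$, because every bet then loses. The value to player 2 is thus $\mu$.

In $G^1$ the moves $\xi_1$ and $\xi_2$ are independent. If $|\mathbb E\xi_1|\ge2\delta$, one of the first two bets earns at least $\delta$. Otherwise $\mathbb E\xi_1\xi_2<2\delta$, and the third bet earns at least $\delta$. This proves the bound on exploitability.

Once the slow coin has settled, the only deviation that can be profitable is a bet. By Lemma 1 and $c=4\delta$, any fixed bet earns at most
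$$-\delta|K|+O(T^\alpha)$$
over an interval $K\subseteq[1,T]$. This proves part 2. For $K=[1,T]$ the expression is bounded above, since $\alpha<1$. This bounds $R^T$, and the same estimate over player 2's iterations bounds the counterfactual regrets of the betting sets.

At a member of a driven coin, the cumulative regrets of $\pm1$ are either $0$ or $(Q_\pm-1)/\varphi_e$, up to a bounded term from the first update. They are bounded because all steps are regular. All other actions have positive regret only finitely often. ∎

## 5. Guarantees for Arbitrary Imperfect Recall Abstractions

We first determine what regret does certify in a fixed abstraction, and then modify CFR+IRA. Implicit constants in this section may depend on the game and on the run.

### 5.1. Regret as a Certificate

Let $\ell_t=\|z^{t+1}-z^t\|$, in any fixed norm.

**Lemma 3.** For CFR+ in a fixed abstraction, started from any nonnegative vectors $Q(J)$, we have $\sum_{t\le T}\ell_t^2=O(\log T)$.

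*Proof.* Consider an update $Q'=(Q+r)^+$ at an abstract set with $A$ actions. The regret vector of each member is orthogonal to the common strategy, so $\langle Q,r\rangle=0$. Since $Q\ge0$ and $Q'\ge Q+r$, we get $\langle Q,Q'-Q\rangle\ge0$. Therefore
$$\|Q'-Q\|_2^2\le\|Q'\|_2^2-\|Q\|_2^2\le\|r\|_2^2 .$$
In particular, $\|Q\|_2$ is nondecreasing and is $O(\sqrt T)$ at time $T$.

If $Q\neq0$, the corresponding distributions $b$ and $b'$ satisfy
$$\|b'-b\|_1^2\le\frac{4\|Q'-Q\|_1^2}{\|Q'\|_1^2}\le4A\Big(1-\frac{\|Q\|_2^2}{\|Q'\|_2^2}\Big)\le8A\log\frac{\|Q'\|_2}{\|Q\|_2}.$$
This telescopes to $O(\log T)$ from the first time that $Q\ne0$. Up to that time the distribution changes at most once. Realization plans are Lipschitz in the distributions, which completes the proof. ∎

**Theorem 3.** Run CFR+ in an arbitrary fixed abstraction of $G$.

1. For infinitely many $T$,
$$\min_{t\le T}\operatorname{gap}(b^t)=O\Big(\big(1+\hat R^T\big)^{1/2}\,T^{-1/4}\Big).$$
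Hence, if $\hat R^T=o(\sqrt T)$, the abstraction contains a Nash equilibrium of $G$.
2. Suppose that all equilibria of $G$ have the same realization plan $z^*$, and that $R^T=o(\sqrt T)$. Then the abstraction contains an equilibrium, and $\operatorname{gap}(\bar b^T)\to0$.

*Proof.* **Part 1.** By Lemma 3, there are infinitely many powers of two $T$ with $\sum_{T/2<t\le T}\ell_t^2=O(1)$. For these $T$, the Cauchy–Schwarz inequality gives $\sum_{T/2<t\le T}\ell_t=O(\sqrt T)$.

Put $n=\lceil(1+\hat R^T)^{1/2}T^{1/4}\rceil$, which is $O(T^{3/4})$. For large $T$, the range $(T/2,T]$ contains at least $T/(4n)$ disjoint intervals of length $n$. On one of them, $\sum\ell_t=O(n/\sqrt T)$. Each iterate in that interval is within this distance of the interval's mean. By (2),
$$\operatorname{gap}(b^t)\le\hat R^T/n+O(n/\sqrt T),$$
which is the stated bound.

If $\hat R^T=o(\sqrt T)$, the gap has infimum zero on the compact set of profiles in the abstraction. It is continuous, so the infimum is attained.

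**Part 2.** The gap is piecewise linear on a polytope and vanishes only at $z^*$. Thus $\operatorname{gap}(z)\asymp\|z-z^*\|$, and (2) becomes
$$R(K)\asymp\Big\|\sum_{t\in K}(z^t-z^*)\Big\| .$$
A sum over an interval is a difference of two initial sums, so $\hat R^T=o(\sqrt T)$. By part 1, $z^*$ is the realization plan of a profile $b^*$ in the abstraction.

Writing the weighted sum as $T$ interval sums shows that the mean of the $z^t$ with weights $t$ tends to $z^*$. By Definition 1, $\bar b^T(J,\cdot)\to b^*(J,\cdot)$ whenever some $I\in J$ has $\pi^{b^*}(I)>0$. Induction along each player's sequences of moves shows that the realization plan of $\bar b^T$ tends to $z^*$. ∎

Theorem 2 shows that the exponent $1/2$ in the hypothesis of part 1 cannot be increased. Theorems 1 and 2 show that part 2 needs uniqueness.

### 5.2. Average Strategy Update

We change CFR+IRA in three ways.

1. The stored average uses equal weights and is restarted at the beginning of each epoch.
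2. Each monitored set $I$ also accumulates $Z(I,a)=\sum_tz^t(I,a)$ over the epoch.
3. At the end of an epoch of length $n$, a monitored $I\in J$ is detached if, for some action $a$,
$$\Big|Z(I,a)-\bar b(J,a)\sum_{a'}Z(I,a')\Big|>\sqrt n .\tag{13}$$

Informally, this is a sampled version of the comparison of averages that FPIRA makes in [1]. It needs one more number per monitored action.

**Theorem 4.** Let $k_b\ge1$ and let the thresholds satisfy (4). For every game and every initial abstraction, with probability one, the stored average of the modified algorithm at the end of epoch $j$ has gap $O(\sqrt{j/2^j})$.

*Proof.* We first show that late epochs pass the tests at all sets, monitored or not. We then bound the gap of the true average and its distance from the stored one.

Without splits, the strategies evolve deterministically. Call an epoch *suspect* if, in this deterministic continuation, some merged set would fail the regret bound test or test (13) in the last iteration, were it monitored. This is determined before the sample for the epoch is drawn.

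A suspect epoch therefore contains a split with conditional probability at least $1/|\mathcal I|$. There are at most $|\mathcal I|$ splits, so the expected number of suspect epochs is at most $|\mathcal I|^2$. Almost surely, all late epochs contain no split and are not suspect.

Consider such an epoch, of length $n=2^j$. By (4), every merged set has counterfactual regret $O(\sqrt n)$ in it. At an unmerged set, the regret of an action over any interval is at most the final value of $Q$ for that action, which is also $O(\sqrt n)$. By (3), each player has external regret $O(\sqrt n)$ over his own iterations.

Pair each of the other iterations with an adjacent own iteration. Lemma 3, applied after the last split, shows that the regret over the whole epoch is
$$O\Big(\sqrt n+\sum_t\ell_t\Big)=O\big(\sqrt{n\log n}\big).$$
By (2), the true average $Z/n$ has gap $O(\sqrt{\log n/n})$.

The left-hand side of (13) is at most $\sqrt n$ at merged sets and is zero at unmerged ones. By induction on $k$, the realization plan of $\bar b$ differs from $Z/n$ by at most $k/\sqrt n$ on sequences of $k$ own moves. The gap is Lipschitz, so the theorem follows. ∎

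## 6. Conclusion

Under perfect recall, vanishing regret certifies the average strategy. In an imperfect-recall abstraction, even bounded ordinary regret certifies neither the stored average nor the abstraction. Interval regret $o(\sqrt T)$ certifies the abstraction, but still not the average. As a result, CFR+IRA can fail to stop, and a direct test of the average restores its guarantee.

Our counterexamples have many equilibria, and Theorem 3 shows that this is unavoidable when the regret is $o(\sqrt T)$. They do not call into question the experiments of [1], in which exploitability was measured directly.

### 6.1. Future Work

We do not know whether interval regret of order exactly $\sqrt T$ certifies the abstraction. We also do not know whether the final abstraction of the unmodified CFR+IRA always contains an equilibrium, as it does in Theorem 1. Finally, it remains open whether the algorithm can run forever on a game with rational payoffs.
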